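\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem*{result}{Central Result}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\lx}{\overleftarrow{x}}
\newcommand{\Lx}{\overleftarrow{X}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\inlineheading}[1]{\medskip\noindent\textbf{#1}}

\title{An elementary proof of quantum optimality\\ in modelling spin chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum statistical complexity of a stochastic process is the least memory
entropy with which a quantum model can reproduce it exactly. Suen, Thompson,
Garner, Vedral and Gu determined it for the infinite nearest-neighbour Ising
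chain, by proving that a certain one-qubit model is optimal. Here we give a
shorter, elementary proof. It holds for every coupling, field and positive
temperature, and allows competing memories to be pure or mixed, in finite or
countable dimension. The Cauchy--Schwarz inequality, applied to the measurement
that produces the next spin, shows that no competitor's stationary state has a
larger top eigenvalue than the qubit model's. This is enough to order the
entropies. The argument never compares two memory states with each other and
never computes the spectrum of a memory.
\end{abstract}

\emph{Statistical complexity} measures the structure of a process by asking how
much a simulator has to remember in order to continue it
correctly~\cite{CY,SC}. For classical simulators the cheapest predictive model
can be written down directly. Quantum simulators can do better, because they may
store different pasts in overlapping states~\cite{GWRV}. To learn how much
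better, one needs a lower bound that applies to every quantum model at once.

Suen \emph{et al.}~\cite{Suen} obtained such a bound for the Ising chain. Their
proof uses concavity of entropy to reduce to two memory states, bounds the
overlap of these states through Uhlmann's theorem, evaluates the fidelity
between the two conditional futures, and invokes monotonicity of entropy in the
overlap. A further decomposition argument treats mixed memories. The pure-state
strategy reappears in Refs.~\cite{Thompson,Mahoney}.

The closest work to ours, and the simplest earlier argument we know, is due to
Sundar, Reaper, Cluskey and Elliott~\cite[Appendix~B]{Sundar}. It applies to
processes with two causal states. They average the memory over each causal state
and bound the fidelity of the two resulting mixed states by data processing.
The triangle inequality for the Bures angle and a trigonometric maximisation
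then bound the top eigenvalue of the mixture. The bound is monotone in the
fidelity and is attained by two pure states, and majorisation turns it into a
bound on entropy.

Here we keep their last step, from top eigenvalue to entropy, and replace
everything before it by one application of Cauchy--Schwarz. From the top
eigenvector of a competing model we build a test vector for the qubit model that
does at least as well on every past. This proves the theorem of
Ref.~\cite{Suen} in full, including its extension to mixed states.

\inlineheading{Framework.}
Let $(X_t)_{t\in\mathbb Z}$ be a stationary process on a finite alphabet. Its
past is $\Lx=\ldots X_{-1}X_0$, and $\lx j$ denotes the past $\lx$ extended by
the symbol $j$. A predictive model encodes $\lx$ in a memory, from which it
generates $X_1,X_2,\ldots$ with the correct conditional distribution. Statements
about all pasts need only hold almost surely. Logarithms are to base two, and
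$h(t)=-t\log t-(1-t)\log(1-t)$.

\inlineheading{Simplest Classical Models.}
Two pasts belong to the same \emph{causal state} when they give the same
distribution of futures. The model that stores only the causal state is the
\emph{$\epsilon$-machine}. It has the least memory entropy among classical
predictive models, and this entropy is the statistical complexity
$C_\mu$~\cite{SC}.

\inlineheading{Spin Chains.}
Take a ring of $n=2N+1$ spins $z_k=(-1)^{x_k}$, $x_k\in\{0,1\}$, with energy
\begin{equation}
\mathcal H_N=-\sum_{k=-N}^{N}\bigl(Jz_kz_{k+1}+Bz_k\bigr),
\qquad J,B\in\mathbb R,
\end{equation}
in thermal equilibrium at temperature $T>0$. As $N\to\infty$, the symbols read
from left to right form a stationary Markov chain~\cite{CF}:
\begin{equation}\label{eq:markov}
\mathrm P(X_0=i)=p_i,\qquad
\mathrm P(X_1=j\mid\Lx=\lx)=T_{x_0j}.
\end{equation}
The appendix recalls the derivation. Equation~\eqref{eq:markov} is the only
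property of the chain that the optimality proof uses.

\inlineheading{Quantum Statistical Complexity.}
We use the notion of model from Ref.~\cite{Suen}, admitting mixed states from
the outset.

\begin{definition}[Quantum models]\label{def:model}
A quantum model $\mathcal Q=(f,\Omega,\mathcal M)$ consists of a set $\Omega$ of
density operators on a separable Hilbert space, a measurable map $f$ from pasts
to $\Omega$, and a quantum instrument $\mathcal M$. When applied to $f(\lx)$,
the instrument must (i) output $j$ with probability
$\mathrm P(X_1=j\mid\Lx=\lx)$, and (ii) leave the memory in the state
$f(\lx j)$ when it does so.
\end{definition}

As for any instrument, the output probabilities of $\mathcal M$ on a state
$\sigma$ are $\Tr(M_j\sigma)$, where $\{M_j\}$ is a POVM, that is, $M_j\ge0$ and
$\sum_jM_j=\mathbb I$. The \emph{stationary state} of the model is the average
$\omega=\mathbb E\,f(\Lx)$, and its \emph{complexity} is
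$C(\mathcal Q)=H(\omega)=-\Tr\omega\log\omega\in[0,\infty]$.

\begin{definition}[Optimality]
A model is optimal if no quantum model of the same process has smaller
complexity. Its complexity is then the quantum statistical complexity $C_q$.
\end{definition}

We need two lemmas, both proved in the appendix. The first transfers a test
vector from an arbitrary memory to a space with one basis vector for each
output.

\begin{lemma}[Transfer of a test vector]\label{lem:transfer}
Let $\{M_j\}$ be a POVM with finitely many outcomes and $\ket v$ a unit vector.
Put $w_j=\sqrt{\bra vM_j\ket v}$. Then $\ket w=\sum_jw_j\ket j$ is a unit
vector, and every density operator $\sigma$ satisfies
\begin{equation}\label{eq:transfer}
\sqrt{\bra v\sigma\ket v}\;\le\;\sum_jw_j\sqrt{\Tr(M_j\sigma)}.
\end{equation}
\end{lemma}

The inequality is familiar. It is the elementary case, with one state pure, of
the fact that measurement cannot decrease fidelity~\cite{FC}. Lin and
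Wei~\cite{LW} apply it to a maximising test vector to bound the geometric
measure of entanglement. What matters here is that $\ket w$ does not depend on
$\sigma$, so one vector serves for all pasts.

The second lemma says that a comparison with a qubit is decided by the top
eigenvalue, which we denote by $\lmax$.

\begin{lemma}[One eigenvalue suffices]\label{lem:top}
Let $\rho$ be a qubit state and $\omega$ any density operator. If
$\lmax(\omega)\le\lmax(\rho)$, then $H(\omega)\ge H(\rho)$.
\end{lemma}

This is a standard consequence of majorisation (see also Ref.~\cite{FM}), and it
is the step we share with Ref.~\cite{Sundar}. Majorisation was used earlier to
compare quantum models in Refs.~\cite{Thompson,LC}. We give a direct proof.

\inlineheading{An optimal quantum model of the spin chain.}
The model $\mathcal Q_0$ of Refs.~\cite{GWRV,Suen} encodes a past ending in $i$
as
\begin{equation}
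\ket{s_i}=\sqrt{T_{i0}}\,\ket0+\sqrt{T_{i1}}\,\ket1 .
\end{equation}
At each step it measures in the basis $\{\ket0,\ket1\}$, outputs the result $j$,
and prepares $\ket{s_j}$. Its stationary state is
\begin{equation}
\rho=p_0\ket{s_0}\bra{s_0}+p_1\ket{s_1}\bra{s_1}.
\end{equation}

\begin{result}[Suen \emph{et al.}~\cite{Suen}]
For every stationary Markov chain on $\{0,1\}$, and in particular for the
infinite Ising chain with any $J$, $B$ and $T>0$, the model $\mathcal Q_0$ is
optimal among all quantum models, with pure or mixed memory states. Hence
$C_q=H(\rho)$.
\end{result}

For pure memories the idea fits in one line. Let $\ket v$ be a top eigenvector
of a competitor's stationary state $\omega$. If the competitor stores
$\ket\psi$ for some past ending in $i$, then
\[
|\braket v\psi|\le\sum_j|\bra vM_j\ket\psi|
\le\sum_j\sqrt{\bra vM_j\ket v}\,\sqrt{T_{ij}}=\braket w{s_i}.
\]
Squaring and averaging over pasts gives
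$\lmax(\omega)\le\bra w\rho\ket w\le\lmax(\rho)$, and Lemma~\ref{lem:top}
applies. The appendix gives the proof for general memories, which is equally
short.

\inlineheading{Qualitative Divergences.}
With optimality established, $C_q$ can be evaluated. Since $\Tr\rho=1$ and
$\det\rho=p_0p_1(1-\braket{s_0}{s_1}^2)$,
\begin{equation}
C_q=h\!\left(\frac{1+\sqrt{1-4p_0p_1\bigl(1-\braket{s_0}{s_1}^2\bigr)}}{2}\right).
\end{equation}
Fix $B$ and $J\ne0$. The two rows of $(T_{ij})$ then differ at each finite
temperature, so $C_\mu=h(p_0)$. As $T\to\infty$, all $p_i$ and $T_{ij}$ tend to
$1/2$. Thus $C_\mu\to1$ while $C_q\to0$, which is the divergence found in
Ref.~\cite{Suen}.

\inlineheading{Discussion.}
The size of the alphabet enters the proof only through Lemma~\ref{lem:top}. For
a stationary Markov chain on any finite alphabet, the same argument shows that
the model with states $\sum_j\sqrt{T_{ij}}\ket j$ maximises $\lmax$. It
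therefore attains the least min-entropy $-\log\lmax$, a cost considered by
Loomis and Crutchfield~\cite{LC}. With three or more symbols this model need not
minimise the von Neumann entropy~\cite{LC,Liu}, so the restriction to two
symbols in the Central Result cannot simply be dropped.

The lower bound also makes no use of the update rule (ii). For the Ising chain
it extends to the stationary generators of Ref.~\cite{Sundar}, whose memory need
not be specified as a function of the past. Let the completely positive maps
$\mathcal M_0,\mathcal M_1$ of such a generator reproduce the chain from a state
$\omega=\sum_i\mathcal M_i(\omega)$. The states
$\sigma_i=\mathcal M_i(\omega)/p_i$ satisfy $\Tr(M_j\sigma_i)=T_{ij}$ and
$\omega=\sum_ip_i\sigma_i$, so the proof applies with $\sigma_{x_0}$ in place of
$f(\lx)$.

\section*{TECHNICAL APPENDIX}

\noindent\textbf{The $\epsilon$-machine for Ising spin chains.}
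This paragraph is standard background~\cite{CF}. With $\beta=1/k_BT$, define the
transfer matrix
\[
V_{ij}=\exp\Bigl(\beta J(-1)^{i+j}+\tfrac12\beta B\bigl[(-1)^i+(-1)^j\bigr]\Bigr).
\]
It is symmetric with positive entries. By the Perron--Frobenius theorem it has
an eigenvalue $\kappa>0$ with a positive unit eigenvector $u$, and its other
eigenvalue is smaller in modulus. Hence $(V/\kappa)^m\to uu^{\mathsf T}$. Set
$p_i=u_i^2$ and $T_{ij}=V_{ij}u_j/(\kappa u_i)$. On a ring of $n$ spins, a block
$x_0\ldots x_L$ at any position has probability
\[
V_{x_0x_1}\cdots V_{x_{L-1}x_L}\,\frac{(V^{n-L})_{x_Lx_0}}{\Tr V^n}
\;\xrightarrow[n\to\infty]{}\;
p_{x_0}T_{x_0x_1}\cdots T_{x_{L-1}x_L}.
\]
This gives Eq.~\eqref{eq:markov}. The rows of $(T_{ij})$ differ exactly when
$\det V=2\sinh2\beta J$ is nonzero, and in that case the two causal states are
the two values of $x_0$. As $\beta\to0$, every $V_{ij}$ tends to $1$, so $p_i$
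and $T_{ij}$ tend to $1/2$.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We have $\sum_jw_j^2=\braket vv=1$. Cauchy--Schwarz, applied to each row of an
operator $A$, gives $\|Ay\|\le\sqrt{\Tr A^\dagger A}\,\|y\|$. Taking
$A=\sqrt\sigma\sqrt{M_j}$ and $y=\sqrt{M_j}\,v$, and using
$v=\sum_jM_jv$, we obtain
\[
\sqrt{\bra v\sigma\ket v}=\|\sqrt\sigma\,v\|
\le\sum_j\|\sqrt\sigma\,M_jv\|
\le\sum_j\sqrt{\Tr(M_j\sigma)}\;w_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
Write $\mu=\lmax(\omega)$ and $\lambda=\lmax(\rho)$, so that
$H(\rho)=h(\lambda)\le1$. If $\mu\le1/2$, then
$H(\omega)\ge\log(1/\mu)\ge1\ge H(\rho)$. If $\mu>1/2$, the remaining
eigenvalues of $\omega$ sum to $1-\mu$, so each is at most $1-\mu$. Therefore
$H(\omega)\ge h(\mu)\ge h(\lambda)$, because $h$ decreases on $[1/2,1]$.
\end{proof}

\noindent\textbf{Optimality of the Quantum $\epsilon$-Machine.}

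\begin{proof}[Proof of the Central Result]
The instrument of $\mathcal Q_0$ has Kraus operators $K_j=\ket{s_j}\bra j$. They
satisfy $\sum_jK_j^\dagger K_j=\mathbb I$ and
$K_j\ket{s_i}=\sqrt{T_{ij}}\ket{s_j}$, so $\mathcal Q_0$ is a quantum model.

Let $\mathcal Q$ be any quantum model, with encoding $f$, output POVM
$\{M_j\}$ and stationary state $\omega$. Choose a unit eigenvector $\ket v$ of
$\omega$ with eigenvalue $\lmax(\omega)$, and let $\ket w$ be the unit vector
given by Lemma~\ref{lem:transfer}. By condition (i) and Eq.~\eqref{eq:markov},
$\Tr(M_jf(\lx))=T_{x_0j}$. Thus Eq.~\eqref{eq:transfer} reads
$\bra vf(\lx)\ket v\le\braket w{s_{x_0}}^2$. Averaging over pasts,
\[
\lmax(\omega)=\bra v\omega\ket v
\le\sum_ip_i\braket w{s_i}^2=\bra w\rho\ket w\le\lmax(\rho).
\]
Lemma~\ref{lem:top} now gives
$C(\mathcal Q)=H(\omega)\ge H(\rho)=C(\mathcal Q_0)$.
\end{proof}

\begin{thebibliography}{99}

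\bibitem{CY}
J.~P. Crutchfield and K.~Young, Inferring statistical complexity,
Phys. Rev. Lett. \textbf{63}, 105 (1989).

\bibitem{SC}
C.~R. Shalizi and J.~P. Crutchfield, Computational mechanics: pattern and
prediction, structure and simplicity, J. Stat. Phys. \textbf{104}, 817 (2001).

\bibitem{GWRV}
M.~Gu, K.~Wiesner, E.~Rieper and V.~Vedral, Quantum mechanics can reduce the
complexity of classical models, Nat. Commun. \textbf{3}, 762 (2012).

\bibitem{Suen}
W.~Y. Suen, J.~Thompson, A.~J.~P. Garner, V.~Vedral and M.~Gu, The
classical--quantum divergence of complexity in modelling spin chains,
Quantum \textbf{1}, 25 (2017); arXiv:1511.05738.

\bibitem{Thompson}
J.~Thompson, A.~J.~P. Garner, J.~R. Mahoney, J.~P. Crutchfield, V.~Vedral and
M.~Gu, Causal asymmetry in a quantum world, Phys. Rev. X \textbf{8}, 031013
(2018).

\bibitem{Mahoney}
J.~R. Mahoney, C.~Aghamohammadi and J.~P. Crutchfield, Classical and quantum
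factors of channels, arXiv:1709.08101 (2017). Revised, with S.~Loomis, as
\emph{Optimizing quantum models of classical channels: the reverse Holevo
problem}.

\bibitem{Sundar}
R.~Sundar, J.~Reaper, B.~Cluskey and T.~J. Elliott, Echoes of the past: two
modes of collapse in quantum statistical complexity, arXiv:2612.28487 (2026).

\bibitem{CF}
J.~P. Crutchfield and D.~P. Feldman, Statistical complexity of simple
one-dimensional spin systems, Phys. Rev. E \textbf{55}, R1239 (1997).

\bibitem{FC}
C.~A. Fuchs and C.~M. Caves, Mathematical techniques for quantum communication
theory, Open Syst. Inf. Dyn. \textbf{3}, 345 (1995).

\bibitem{LW}
L.~Lin and Z.~Wei, Quantifying multipartite quantum entanglement in a
semi-device-independent manner, arXiv:2008.12064 (2020).

\bibitem{FM}
M.~Feder and N.~Merhav, Relations between entropy and error probability,
IEEE Trans. Inf. Theory \textbf{40}, 259 (1994).

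\bibitem{LC}
S.~Loomis and J.~P. Crutchfield, Strong and weak optimizations in classical and
quantum models of stochastic processes, arXiv:1808.08639 (2018).

\bibitem{Liu}
Q.~Liu, T.~J. Elliott, F.~C. Binder, C.~Di~Franco and M.~Gu, Optimal stochastic
modelling with unitary quantum dynamics, arXiv:1810.09668 (2018).

\end{thebibliography}

\end{document}
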